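# Cross-Tokenizer Likelihood Scoring by a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Distilling one language model (LM) into another requires the teacher to score the student's token sequences, even when their tokenizers differ. Phan, Khisti and Ullrich showed that this can be done exactly, in finite time, for any two Byte-Pair Encoding (BPE) vocabularies over a common alphabet. Truncating the merge list costs $\mathcal O(1)$ model calls per token, and extending it by $m$ merges costs at most $2^m$ likelihood evaluations. We give a shorter, self-contained proof of all three statements. The required probability is the expectation of an indicator, which we telescope along the teacher's output. Only the prefixes at which the indicator changes value contribute, and each merge at most doubles their number. One formula then serves every direction of conversion, with no intermediate models. We also show that the exponential cost is unavoidable.

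## 1 Introduction

In knowledge distillation (Hinton et al., 2015), a student LM is trained to match the next-token probabilities of a teacher. If the two models use different tokenizers, the teacher's probabilities must first be converted. That is, we need the probability that the teacher's text, once encoded by the student's tokenizer, begins with a given token sequence.

The difficulty is that later text can change earlier tokens. Consider a BPE tokenizer (Gage, 1994; Sennrich et al., 2016) that first merges $(\mathtt a,\mathtt b)$ and then $(\mathtt{ab},\mathtt a)$. As the text grows, the prefix $[\mathtt a,\mathtt{ab}]$ appears, disappears and appears again.

| Text | Encoding | Begins with $[\mathtt a,\mathtt{ab}]$? |
|---|---|---|
| $\mathtt{aa}$ | $[\mathtt a,\mathtt a]$ | no |
| $\mathtt{aab}$ | $[\mathtt a,\mathtt{ab}]$ | yes |
| $\mathtt{aaba}$ | $[\mathtt a,\mathtt{aba}]$ | no |
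| $\mathtt{aabab}$ | $[\mathtt a,\mathtt{ab},\mathtt{ab}]$ | yes |

Phan et al. (2026) showed that exact conversion is nevertheless a finite computation. Their proof has four stages. They transfer a byte-level representation lemma of Phan et al. (2025) to truncated vocabularies. They classify the resulting cover sets for a single merge and solve for one term, which gives a recursion in the opposite direction. They chain the two directions through a byte-level model. Finally, they maintain cover sets incrementally to obtain the $\mathcal O(1)$ sampling cost.

We read the answer directly from the table: add the probability of each prefix at which "no" turns to "yes", and subtract it wherever "yes" turns to "no". This rule is a telescoping sum, so the only task is to bound the number of changes.

The paper makes three contributions.

1. We show that composing any function with a BPE merge at most doubles the number of places where it changes value (Lemma 1).
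2. We deduce the exact conversion results of Phan et al. (2026), including both cost bounds, from one formula (Theorem 1). The whole proof is in Appendices A and B and uses no outside result.
3. As a supplement, we show that exact conversion can require exponentially many model calls (Proposition 1).

## 2 Background

**Notations.** Let $\mathcal A$ be a finite alphabet containing the end symbol $\mathtt{EOS}$. A *word* is a finite sequence of characters or tokens, and $\varepsilon$ is the empty word. We write $v\sqsubseteq w$ if $v$ is a prefix of $w$, and $v\sqsubset w$ if it is a proper prefix. Deleting the last symbol of a nonempty word $w$ gives $w^-$. A word over a vocabulary is *valid* if $w=\mathrm{encode}(\mathrm{decode}(w))$, with the maps defined in Section 3.1.

**Language Models.** An LM generates a random finite token word $W$, ending at its first $\mathtt{EOS}$. Its likelihoods are $P(w)=\Pr[w\sqsubseteq W]$. A *model call* at a context $v$ returns the next-token distribution $P(\cdot\mid v)$. By the chain rule, calls at the proper prefixes of $w$ determine $P(w)$, which is $0$ if $w$ continues past $\mathtt{EOS}$. As in Section 2 of Phan et al. (2026), we assume that $P(w)=0$ for invalid $w$. In particular, $W$ is almost surely valid.

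## 3 Jump Structure in Byte-Pair Encoding

We first recall BPE in the form used by Phan et al. (2026), and then state the one lemma that we need about it.

### 3.1 Subset Vocabularies

**Definition 1 (BPE Vocabulary).** Let $\mathcal V_0=\mathcal A$. For $i=1,\dots,M$, the vocabulary $\mathcal V_i$ extends $\mathcal V_{i-1}$ by a new symbol $t_i$, which stands for a pair $(\ell_i,r_i)$ of tokens in $\mathcal V_{i-1}\setminus\{\mathtt{EOS}\}$. We write $\mathcal V\preceq\mathcal V'$ if the list of pairs defining $\mathcal V$ is an initial segment of the list defining $\mathcal V'$.

**Encoding and Decoding.** The map $\mathrm{merge}_i:\mathcal V_{i-1}^*\to\mathcal V_i^*$ scans from left to right and replaces non-overlapping occurrences of $\ell_ir_i$ by $t_i$. The map $\mathrm{demerge}_i$ replaces every $t_i$ by $\ell_ir_i$, so

$$\mathrm{demerge}_i(\mathrm{merge}_i(u))=u. \tag{1}$$

Encoding applies all the merges in order, and decoding applies all the demerges in reverse order.

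A symbol $a$ appended to $u$ can pair only with the last symbol of $u$. That symbol is an unpaired $\ell_i$ exactly when $\mathrm{merge}_i(u)$ ends in $\ell_i$. Hence, whether or not $\ell_i=r_i$,

$$\mathrm{merge}_i(ua)=\begin{cases} y\,t_i & \text{if } \mathrm{merge}_i(u)=y\,\ell_i \text{ and } a=r_i,\\ \mathrm{merge}_i(u)\,a & \text{otherwise.}\end{cases} \tag{2}$$

### 3.2 Jumps

**Definition 2 (Jump).** Let $g$ be a function on words. A nonempty word $w$ is a *jump* of $g$ if $g(w)\neq g(w^-)$. The set of jumps is $J(g)$.

For example, if $e$ is nonempty, the only jump of $w\mapsto\mathbf 1\{e\sqsubseteq w\}$ is $e$.

**Lemma 1 (Doubling).** Let $g$ be any function on $\mathcal V_i^*$. Every jump of $g\circ\mathrm{merge}_i$ equals $\mathrm{demerge}_i(v)$ or $\mathrm{demerge}_i(v)\,r_i$ for some jump $v$ of $g$.

*Proof.* See Appendix A. ∎

## 4 Cross-Tokenizer Likelihood Scoring

### 4.1 Problem Setup

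Let $\mathcal V_\alpha$ and $\mathcal V_\beta$ be BPE vocabularies over $\mathcal A$, and let $W$ be the output of an LM over $\mathcal V_\alpha$. Given a nonempty word $e\in\mathcal V_\beta^*$, valid or not, we want to compute the *conversion probability*

$$Q(e)=\Pr\big[e\sqsubseteq\mathrm{encode}_\beta(\mathrm{decode}(W))\big].$$

Write $\mathcal V_\beta=\mathcal V_M$ as in Definition 1. Let $K$ be the largest index with $\mathcal V_K\preceq\mathcal V_\alpha$, possibly $0$, and put $m=M-K$. To pass from $\mathcal V_\alpha$ to $\mathcal V_\beta$, we demerge down to $\mathcal V_K$ and then merge up. Call these two maps

$$D:\mathcal V_\alpha^*\to\mathcal V_K^*,\qquad E=\mathrm{merge}_M\circ\dots\circ\mathrm{merge}_{K+1}.$$

The map $D$ replaces each token by a nonempty word with the same text. We say that $w$ *covers* $s$ if $D(w^-)\sqsubset s\sqsubseteq D(w)$. The indicator to be telescoped is

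$$f(w)=\mathbf 1\{e\sqsubseteq E(D(w))\}.$$

Finally, set $S_M=\{e\}$ and, for $i=M,\dots,K+1$,

$$S_{i-1}=\{\mathrm{demerge}_i(v),\ \mathrm{demerge}_i(v)\,r_i \;:\; v\in S_i\}.$$

The set $S=S_K$ has at most $2^m$ words, each spelling $e$ followed by at most $m$ tokens of $\mathcal V_\beta$. Neither $f$ nor $S$ depends on the model.

### 4.2 General Conversion

**Theorem 1.** The set $J(f)$ is finite, and

$$Q(e)=\sum_{w\in J(f)}\big(f(w)-f(w^-)\big)\,P(w). \tag{3}$$

Moreover:

1. **General case.** The sum can be computed in finite time, with at most one model call for each proper prefix of a word in $S$.
2. **Full-to-subset.** If $\mathcal V_\beta\preceq\mathcal V_\alpha$, then $Q(e)=\sum_{w\text{ covers }e}P(w)$. In sequential scoring or sampling, each entire next-token distribution over $\mathcal V_\beta$ costs one new model call.
3. **Subset-to-full.** If $\mathcal V_\alpha\preceq\mathcal V_\beta$, then the sum has at most $2^m$ terms.

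*Proof.* See Appendix B. ∎

**Example 1.** Let $\mathcal V_\alpha$ have the single merge $(\mathtt b,\mathtt a)$ and $\mathcal V_\beta$ the single merge $(\mathtt a,\mathtt b)$. For $e=[\mathtt a]$ we have $S=\{[\mathtt a],[\mathtt a,\mathtt b]\}$, and

$$Q([\mathtt a])=P([\mathtt a])-P([\mathtt a,\mathtt b])-P([\mathtt a,\mathtt{ba}]).$$

### 4.3 Full-to-Subset Conversion

Part 2 gives Lemma 1 of Phan et al. (2026) and the sampling cost in their Remark 1 and Appendix A.

**Remark 1.** Their relative cover encodings are those covers that are also prefixes of an encoded text. All other covers have probability zero, so the two sums agree. Their lemma also allows the text $X$ to come from a model over a third vocabulary. This case is included by taking $W=\mathrm{encode}_\alpha(X)$, since the proof of (3) needs only that $W$ itself is valid.

### 4.4 Subset-to-Full Conversion

Part 3 gives the guarantee of their Algorithm 1: an exact answer from at most $2^m$ native likelihoods.

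**Example 2.** The tokenizer of Section 1 is the running example of Phan et al. (2026). For a character-level model and $e=[\mathtt a,\mathtt{ab}]$, we get $S=\{\mathtt{aab},\mathtt{aabb},\mathtt{aaba},\mathtt{aabab}\}$. The word $\mathtt{aabb}$ is not a jump, and the table gives the other signs:

$$Q([\mathtt a,\mathtt{ab}])=P(\mathtt{aab})-P(\mathtt{aaba})+P(\mathtt{aabab}).$$

**Remark 2.** Extra words in $S$ are harmless, because the coefficients are read from $f$ at the end. A recursion on probabilities must instead detect invalid intermediate words and return $0$ on them. For instance, take the merges $(\mathtt b,\mathtt c)$, $(\mathtt a,\mathtt b)$, $(\mathtt{ab},\mathtt c)$ and $e=[\mathtt{ab}]$. Their recursion reaches the invalid word $[\mathtt{ab},\mathtt c]$, and without such a test it returns $P(\mathtt{ab})-2P(\mathtt{abc})$. Formula (3) gives the correct value $P(\mathtt{ab})-P(\mathtt{abc})$.

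Although Lemma 1 is only an upper bound, no exact method can avoid exponential growth.

**Proposition 1.** For every even $k\ge2$, there are vocabularies $\mathcal V_\alpha\preceq\mathcal V_\beta$ over $\{\mathtt a,\mathtt b,\mathtt{EOS}\}$ with $m=4k$, and a one-token word $e$, such that every deterministic algorithm computing $Q(e)$ for all LMs needs at least $2^{m/4}$ model calls in the worst case.

*Proof.* See Appendix C. ∎

## 5 Related Work

**Cross-Tokenizer Scoring.** Conversion from tokens to characters by summing over covers is due to Phan et al. (2025) and Vieira et al. (2025). Chijiwa et al. (2025) and Phan et al. (2026) extend it to sub-vocabularies, and Zaidi et al. (2026) also allow certain merges to be deleted from the middle of the list. Our count of model calls rests on an observation used in these works, that a valid context is determined by its text. Chijiwa et al. also use the largest vocabulary common to several tokenizers.

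The closest work is Phan et al. (2026), to whom the three parts of Theorem 1 are due. We take from them the idea of treating one merge at a time, and the two words in our Lemma 1 are the two arguments of their recursion. Their Lemma 2 is an exact identity between probabilities, derived from the cover formula. Our lemma is only an inclusion of sets, with no signs, probabilities or validity conditions. It suffices because telescoping supplies the coefficients, and the cover formula becomes a consequence.

**Lookahead, Transducers and Telescoping.** Berglund and van der Merwe (2023) prove that BPE needs only finite lookahead. Summing over all continuations of that length gives another route to finiteness, but does not by itself give either cost bound. Snæbjarnarson et al. (2026) convert LMs through general finite-state transducers. They split the relevant event into cylinders and a remainder using automata, and give sufficient conditions for this decomposition to be finite. Telescoping along a trajectory is standard, for example in potential-based reward shaping (Ng et al., 1999). See Re et al. (2026) for the use of potentials to estimate expectations under LMs. Our addition is to combine telescoping with a count of jumps under BPE.

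## 6 Conclusion

Exact conversion between BPE vocabularies follows from two facts: an indicator is the sum of its changes along a word, and a merge at most doubles the number of words at which it changes. This recovers the finite conversion of Phan et al. (2026), with one model call per token when merges are removed and at most $2^m$ likelihoods when $m$ merges are added. By Proposition 1, a method with subexponential worst-case cost must approximate, as their beam search does, or use further structure in the tokenizer or the model.

## A Proof of Lemma 1

Let $ua$ be a jump of $g\circ\mathrm{merge}_i$, where $a$ is a symbol, and put $v=\mathrm{merge}_i(ua)$. If $v$ is a jump of $g$, we are done, since $ua=\mathrm{demerge}_i(v)$ by (1).

Otherwise $g(v^-)=g(v)\neq g(\mathrm{merge}_i(u))$. Thus $v^-\ne\mathrm{merge}_i(u)$, and the first case of (2) applies: $a=r_i$ and $\mathrm{merge}_i(u)=v^-\ell_i$. The same inequality now says that $v^-\ell_i$ is a jump of $g$, and $ua=\mathrm{demerge}_i(v^-\ell_i)\,r_i$ by (1). ∎

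## B Proof of Theorem 1

**Step 1 (Locating the Jumps).** The function $g(y)=\mathbf 1\{e\sqsubseteq y\}$ has the single jump $e$. Applying Lemma 1 for $i=M,\dots,K+1$ gives $J(g\circ E)\subseteq S$.

If $w$ is a jump of $f=g\circ E\circ D$, then $g\circ E$ takes different values at $D(w^-)$ and at its extension $D(w)$, so it jumps somewhere between them. Hence *every jump $w$ of $f$ covers some $s\in S$.* Since $|w|-1\le|D(w^-)|<|s|$, the set $J(f)$ is finite and can be listed.

**Step 2 (Telescoping).** Let $X=\mathrm{decode}(W)$. Almost surely $W=\mathrm{encode}_\alpha(X)$, so by (1), $D(W)$ is the $\mathcal V_K$-encoding of $X$. Therefore $E(D(W))=\mathrm{encode}_\beta(X)$ and $Q(e)=\mathbb E[f(W)]$. As $f(\varepsilon)=0$,

$$f(W)=\sum_{\varepsilon\ne w\sqsubseteq W}\big(f(w)-f(w^-)\big)=\sum_{w\in J(f)}\big(f(w)-f(w^-)\big)\,\mathbf 1\{w\sqsubseteq W\}.$$

Taking expectations of this finite sum proves (3).

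**Step 3 (The Three Parts).**

*Part 1.* Let $w$ cover $s\in S$. If a proper prefix of $w$ is invalid, then $P(w)=0$ and no call is needed. Otherwise each $v\sqsubset w$ equals $\mathrm{encode}_\alpha(\mathrm{decode}(p))$, where $p=D(v)$ is a proper prefix of $s$. One call at $\mathrm{encode}_\alpha(\mathrm{decode}(p))$ for each proper prefix $p$ of a word in $S$ therefore determines every term of (3).

*Part 2.* Here $E$ is the identity and $S=\{e\}$. Every jump covers $e$, and every cover $w$ of $e$ has $f(w^-)=0$ and $f(w)=1$. So (3) is the sum over covers. After a prefix $e$ with $Q(e)>0$, the next token $t$ has probability $Q(et)/Q(e)$, where $Q(\varepsilon)=1$. Whatever $t$ is, the proper prefixes of $et$ are the prefixes of $e$. Of the calls that Part 1 requires, only the one for $p=e$ was not made at an earlier position.

*Part 3.* Here $D$ is the identity, so $J(f)=J(g\circ E)\subseteq S$, and $|S|\le2^m$. ∎

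## C Proof of Proposition 1

Put $x_0=\mathtt b$. Let $\mathcal V_\alpha$ have the merges $x_j=(\mathtt a,x_{j-1})$ for $j=1,\dots,2k+1$, so that $\mathtt a^j\mathtt b$ encodes to $x_j$. No merge crosses the boundary after a $\mathtt b$. Hence every word in the $x_j$, with or without a final $\mathtt{EOS}$, is valid.

Group these tokens into layers

$$L_0=\{x_0\},\qquad L_j=\{x_{2j-1},x_{2j}\}\quad(1\le j\le k),\qquad L_{k+1}=\{x_{2k+1}\}.$$

Form $\mathcal V_\beta$ by appending all pairs in $L_j\times L_{j+1}$, in the order $j=k,k-1,\dots,0$. This adds $4k$ merges. On a word $y_0\cdots y_n\,\mathtt{EOS}$ with $y_j\in L_j$, they pair off the $y_j$ starting from the right. The first token therefore remains $x_0$ exactly when $n$ is even.

Consider the LM that first generates $y\in L_0\times\dots\times L_k$ uniformly. With probability $\theta_y\in(0,1)$ it then outputs $\mathtt{EOS}$, and otherwise it outputs $x_{2k+1}\,\mathtt{EOS}$. At contexts of probability zero, let it return a fixed distribution. Since $k$ is even,

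$$Q([x_0])=2^{-k}\sum_y\theta_y.$$

The parameter $\theta_y$ affects only the call at context $y$. If an algorithm omits that call, changing $\theta_y$ changes $Q([x_0])$ but not the algorithm's output. All $2^k=2^{m/4}$ of these calls are therefore necessary. ∎
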